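\documentclass{article}
\usepackage{amsthm,amsfonts,amsmath}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{Cost}}

\title{Learning in Online MDPs:\\ A Short Proof for the Communicating Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran and Tewari showed that communicating MDPs with adversarial losses and full information can be learned with $O(\sqrt{T})$ regret, provided that some state has a ``do nothing'' action. The hard part of their proof is a randomized stopping rule that leaves the agent with exactly the state distribution of a new policy. Is such a rule needed? We show that it is not. Our agent chases one simulated trajectory of the policy, and a one-line recursion bounds the time for which the two are apart. The proof is self-contained and gives regret $O(D\sqrt{T\log|\Pi|})$ for diameter $D$ and policy class $\Pi$, where the original bound has $D^2$. We also recover their efficient algorithm for deterministic transitions and their oracle-efficient algorithm, both with better bounds, from a single analysis of follow the perturbed leader (FPL).
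\end{abstract}

\section{Introduction}

We consider an \textit{agent} that acts for $T$ steps in a Markov Decision Process (MDP) whose transitions it knows. An oblivious adversary picks a loss function for each step, and the agent sees that whole function after acting. The agent wants to do almost as well as the best fixed policy. It is never reset, so an agent that adopts a new policy is usually not where that policy would have taken it.

In the \textit{ergodic} MDPs of \citet{EKM}, mixing repairs this mismatch and $O(\sqrt T)$ regret is possible. In a \textit{communicating} MDP every state can be reached from every other, but policies need not mix, so the agent has to do the repair itself. \citet{CT} proved that the $\sqrt T$ rate survives if the agent is able to wait at one state. They run an experts algorithm that rarely changes policy. After each change they call a routine, Switch\_Policy, which stops at a random time and uses rejection sampling to ensure that, conditionally on this time, the agent's state has exactly the distribution of the new policy.

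Our observation is that the \emph{agent} never needs to have the right distribution. It is enough that an imaginary companion, which we call the \emph{ghost}, has it, and that the two are seldom apart. The ghost has the right distribution simply because it always follows the policy. While they are apart, the agent simulates the ghost's next few steps and aims at the endpoint. Once they meet, the real transitions move both of them.

\begin{table}[h]
\centering
\begin{tabular}{l|ll}
 & \citet{CT} & This paper\\ \hline
Stochastic (main theorem) & $D^2\sqrt{T\log|\Pi|}$ & $D\sqrt{T\log|\Pi|}$\\
Deterministic, efficient & $\gamma|S|^3\sqrt{T\log(|S||A|)}$ & $|S|^2\sqrt{T\log(|S||A|)}$\\
Stochastic, oracle-efficient & $D^2\sqrt{T|S|\log(|S||A|)/\alpha}$ & $D|S|\sqrt{T\log|A|}$\\ \hline
\end{tabular}
\caption{Regret up to absolute constants. Here $\gamma$ is the period and $\alpha\le 1/|S|$ is the smallest starting probability of a state. Each bound also has a first-order version.}
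\label{tab:rates}
\end{table}

\subsection{Our Contributions}

We give a short proof of the main theorem of \citet{CT}, the regret bound for stochastic transitions in its worst-case and first-order forms (their Theorems 5.8--5.10, in the numbering of the arXiv version). Our version is Theorem~\ref{thm:main}. It follows from the usual FPL guarantee, which we prove in Section~\ref{sec:fpl}, and two short lemmas, \ref{lem:aim} and~\ref{lem:ghost}. The proof is simpler in three ways.
\begin{itemize}
\item There is no rejection sampling, no hitting probability has to be known, and no distribution is computed conditionally on a stopping time (their Lemma 5.6).
\item Time is cut into blocks of one fixed length. There is no subroutine of random duration to be bounded or interrupted (their Lemma 5.7 and Remark 5.5).
\item One uniformly random wait replaces the selection and alignment of a good travel time for each target (their Lemma 5.3 and Theorem 5.2).
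\end{itemize}
The same FPL guarantee gives their other two upper bounds (their Theorems 4.5 and 5.12; see Table~\ref{tab:rates}), each of which had its own FPL analysis. In the deterministic case we do not need cycle classes, the critical length theorem or linear programming. We do not revisit their lower bound.

\section{Related Work}

The closest work is \citet{CT}. From it we keep the use of policies as experts, the idea of aiming at a future position, the use of the ``do nothing'' action to adjust the arrival time, and the coordinatewise perturbations in the two efficient algorithms. \citet{DLC} treat bandit feedback and reuse Switch\_Policy. We know of no other proof of the main theorem.

Reductions to experts that switch rarely appear in \citet{ABS} under a mixing assumption, and in \citet{ELNS} for deterministic systems equipped with a ``chasing oracle''. \citet{Xu} gives such a reduction in online control, by tracking the counterfactual trajectories of the benchmark policies. Closed walks serve as experts for deterministic MDPs with bandit feedback in \citet{ADTa} and \citet{DH}.

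Our tools are classical. Letting two processes move together once they meet is Doeblin's coupling (see \citealp{Lindvall}). Running a learner on blocks is the mini-batching of \citet{ADTb}. Section~\ref{sec:fpl} adapts the memorylessness argument of \citet{KV}. The gain from $D^2$ to $D$ comes from the standard tuning of FPL to the switching cost, as in \citet{ELNS}, and that tuning would improve the original proof as well. What the ghost contributes is the shorter argument.

\section{Preliminaries}

The MDP has a finite state set $S$, a finite action set $A$, known transition probabilities and a known start distribution $d_1$, which may be a point mass. The losses $\ell_1,\dots,\ell_T:S\times A\to[0,1]$ are fixed in advance, and $\ell_t$ is revealed after step $t$. Let $\Pi$ be a finite class of stationary policies. To avoid trivial cases we take $|S|,|A|,|\Pi|\ge2$. We write $L(\mathcal A)$ and $L^\pi$ for the expected total loss of an algorithm $\mathcal A$ and of a policy $\pi$. The regret is
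$$R(\mathcal A)=L(\mathcal A)-L^*,\qquad\text{where } L^*=\min_{\pi\in\Pi}L^\pi .$$
A \emph{fastest policy} from $x$ to $y$ minimizes the expected number of steps needed to reach $y$ from $x$. The \emph{diameter} $D\ge1$ is the largest of these minima, and the MDP is \emph{communicating} if $D<\infty$.

Our algorithms split time into \emph{blocks} $j=1,\dots,J$ of $m$ steps, with the last block padded by zero losses. Suppose that $\pi$ is followed from time $1$. We let $d_\pi^j$ be the distribution of its state at the start of block $j$, and $c_j(\pi)\in[0,m]$ its expected loss during block $j$. Then $L^\pi=\sum_jc_j(\pi)$. The function $c_j$ does not depend on the agent's behaviour and is known to the agent when block $j$ ends.

\subsection{Preliminaries on ADMDPs}

This subsection is not needed for the main theorem. An adversarial deterministic MDP (ADMDP) is a directed graph on $n=|S|$ states with a start state $s_1$. It is communicating when the graph is strongly connected.

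A \emph{lasso} is a word $e=(a_1,\dots,a_n,h)$ with $1\le h\le n$, such that playing $a_1,\dots,a_n$ from $s_1$ leads to the same state at times $h$ and $n+1$. To follow $e$ is to play $a_1,\dots,a_n$ and then repeat $a_h,\dots,a_n$ forever. We write $s_t(e)$ for the resulting state at time $t$. Every stationary deterministic policy follows a lasso, because it repeats a state by time $n+1$ and visits no new state afterwards.

\begin{lemma}\label{lem:walk}
In a communicating ADMDP, let $x$ be reachable from $s_1$ in exactly $t-1$ steps. For every lasso $e$ there is a walk of exactly $n^2$ steps from $x$ to $s_{t+n^2}(e)$.
\end{lemma}
\begin{proof}
Let $r=n+1-h$, and let $(z_u)_{u\in\mathbb Z}$ be the $r$-periodic walk with $z_u=s_u(e)$ for $u\ge h$. An agent at $x$ at time $t$ can \emph{meet} $z$, that is, be at $z_u$ at some time $u$. To do so, it completes its past walk to a closed walk at $s_1$, say of length $g$, goes around this $r$ times in all, and then plays $a_1,\dots,a_n$. At time $n+1+rg$ it is at $z_{n+1}=z_{n+1+rg}$.

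A shortest walk that meets $z$ repeats no pair (state, time mod $r$), since the part between two occurrences could be cut out. It therefore has fewer than $nr\le n^2$ steps. Take this walk, and follow $z$ for the remaining steps.
\end{proof}

\section{Deterministic Transitions}

\subsection{Algorithm Sketch}

We use blocks of length $m=n^2$ and let an experts algorithm name a lasso for each block. By Lemma~\ref{lem:walk}, a change of lasso wastes at most one block. So we need an experts algorithm that can afford a fixed price for each change. We state it in a form that also serves Section~\ref{sec:stoch}.

\subsection{FPL algorithm}\label{sec:fpl}

The experts are distinct words $e=(e(1),\dots,e(k))$ over an alphabet of $q$ letters. In round $j=1,\dots,J$, expert $e$ has a cost $c_j(e)\in[0,C]$ that is fixed in advance. Let $c^*=\min_e\sum_jc_j(e)$. If an algorithm chooses $e_1,e_2,\dots$, we call round $j$ \emph{fresh} when $j=1$ or $e_j\ne e_{j-1}$, and let $f_j$ be the indicator of this event. Define
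$$\cost_C=\E\sum_{j=1}^J\big(c_j(e_j)+Cf_j\big),\qquad K=Ck^2(1+\ln q).$$

\begin{algorithm}[H]
\DontPrintSemicolon
Given a parameter $L\ge K$, set $\lambda=\sqrt{K/L}\,/\,(2Ck)$\;
For each position $i$ and letter $a$, draw an independent exponential $Z_{i,a}$ of rate $\lambda$\;
In round $j$, choose the expert $e_j$ with the lowest score $F_j(e)=\sum_{u<j}c_u(e)-\sum_{i=1}^kZ_{i,e(i)}$\;
\caption{FPL over words}
\label{alg:fpl}
\end{algorithm}

Ties have probability zero. In the analysis we define $e_{J+1}$ by the same rule.

\subsubsection{Regret of the FPL algorithm}

\begin{theorem}\label{thm:fpl}
If $L\ge\max(c^*,K)$, then Algorithm~\ref{alg:fpl} has $\cost_C\le c^*+9\sqrt{KL}$.
\end{theorem}

The proof uses the following bound on the probability of a change.

\begin{lemma}\label{lem:switch}
For all $j\le J$ and all $e$, we have $\Pr[e_j=e\ne e_{j+1}]\le k\lambda\, c_j(e)\Pr[e_j=e]$.
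\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fpl}]
Let $V=\E\sum_jc_j(e_j)$, and let $N$ be the expected number of $j\le J$ with $e_{j+1}\ne e_j$. Summing Lemma~\ref{lem:switch} over $j$ and $e$ gives $CN\le\frac12\sqrt{K/L}\;V$.

The lowest score $\min_eF_j(e)$ never decreases with $j$, and it grows by $c_j(e_j)$ whenever $e_{j+1}=e_j$. Its final value is at most $c^*$. Its initial value is at least $-\sum_i\max_aZ_{i,a}$, and $\E\sum_i\max_aZ_{i,a}\le k(1+\ln q)/\lambda=2\sqrt{KL}$. Each round with $e_{j+1}\neq e_j$ costs at most $C$. Hence
$$V\le c^*+2\sqrt{KL}+CN .$$
The right side is at most $3L+V/2$, so $V\le6L$ and $CN\le3\sqrt{KL}$. Since $C\le\sqrt{KL}$, we get $\cost_C\le V+CN+C\le c^*+9\sqrt{KL}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Add $c=c_j(e)$ to each of the $k$ variables $Z_{i,e(i)}$. The score of $e$ drops by $kc$, and every other score drops by at most $(k-1)c$. So if $e$ led in round $j$ before the shift, it leads in rounds $j$ and $j+1$ after it. By memorylessness, the shifted vector is distributed as $Z$ conditioned on these $k$ variables all being at least $c$, an event of probability $\exp(-k\lambda c)\ge1-k\lambda c$. Therefore $\Pr[e_j=e_{j+1}=e]\ge(1-k\lambda c)\Pr[e_j=e]$.
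\end{proof}

The usual doubling trick removes the parameter $L$.

\begin{corollary}\label{cor:fpl}
With restarts, and with no knowledge of $c^*$, FPL achieves $\cost_C\le c^*+36\sqrt{K(c^*+K)}$.
\end{corollary}
\begin{proof}
Assign round $j$ to epoch $i$, where $i\ge0$ is least with $C+\min_e\sum_{u<j}c_u(e)\le4^iK$. Epochs are non-random intervals. In epoch $i$, run a new copy of Algorithm~\ref{alg:fpl} with $L=4^iK$. The best expert for that epoch costs at most $4^iK$ in it, and these best costs sum to at most $c^*$. The last epoch $I$ has $4^IK\le4(c^*+K)$. By Theorem~\ref{thm:fpl}, $\cost_C-c^*\le\sum_{i\le I}9\cdot2^iK\le36\sqrt{K(c^*+K)}$.
\end{proof}

From now on, FPL means this version. All our regret bounds will have the form $O(\sqrt{KL^*}+K)$. Such a bound also gives regret $O(\sqrt{KT})$ for every $T$: use $L^*\le T$ if $K\le T$, and $R(\mathcal A)\le T$ otherwise.

\subsection{Putting it together}

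\begin{theorem}\label{thm:det}
In a communicating ADMDP, there is a polynomial time algorithm whose regret against the stationary deterministic policies is
$$O\Big(|S|^2\sqrt{L^*\log(|S||A|)}+|S|^4\log(|S||A|)\Big).$$
\end{theorem}
\begin{proof}
Run FPL on the lassos with $C=m=n^2$, $k=n+1$ and $q=\max(n,|A|)$, where $c_j(e)$ is the loss of $e$ during block $j$. Then $c^*\le L^*$. In a fresh block, use Lemma~\ref{lem:walk} to reach the state that $e_j$ occupies at the start of the next block. In any other block, follow $e_j$. Our loss in block $j$ is at most $c_j(e_j)+Cf_j$, so Corollary~\ref{cor:fpl} gives the bound.

A walk of prescribed length is found by dynamic programming. To find the leader, fix $h$ and the state $s_h(e)=s_{n+1}(e)$. Step $t$ of a lasso repeats step $i(t)\le n$, where $i(t)$ depends only on $t$ and $h$. The score is thus $-Z_{n+1,h}+\sum_{i\le n}w_i(s_i(e),a_i)$, where $w_i(s,a)=\sum_{t:\,i(t)=i}\ell_t(s,a)-Z_{i,a}$ and $t$ ranges over the past steps of the epoch. Minimizing it is a shortest path problem in an acyclic graph with $n+1$ layers, and there are $n^2$ such problems. The unperturbed minima that define the epochs are found in the same way.
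\end{proof}

\section{Stochastic Transitions}\label{sec:stoch}

We now turn to the main theorem. The MDP is communicating, and we make the same assumption as \citet{CT}.

\begin{assumption}\label{as:loop}
Some action $a^*$ keeps the agent at some state $s^*$ with probability one.
\end{assumption}

Let $m=\lceil4D\rceil$. For a target state $y$, the routine Aim$(y)$ draws $W$ uniformly from $\{1,\dots,m\}$, travels to $s^*$ by a fastest policy, waits there for $W$ steps, and travels to $y$ by a fastest policy. It always lasts exactly $m$ steps: it is cut off if it is late, and acts arbitrarily after arriving early.

\begin{lemma}\label{lem:aim}
From any state, Aim$(y)$ ends at $y$ with probability at least $\frac1{2m}$.
\end{lemma}
\begin{proof}
Let $\tau$ be the total duration of the two trips when there is no cutoff. It is independent of $W$ and has mean at most $2D\le m/2$, so $\Pr[\tau<m]\ge\frac12$ by Markov's inequality. Given any value $\tau<m$, we have $W=m-\tau$ with probability $1/m$.
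\end{proof}

\subsection{Algorithm}

FPL chooses a policy $\pi_j\in\Pi$ for each block, using the costs $c_j(\pi)$ and the price $C=2m^2$. We write $x_j$ and $y_j$ for the states of the agent and the ghost at the start of block $j$.

\begin{algorithm}[H]
\DontPrintSemicolon
\For{$j=1,\dots,J$}{
  Get $\pi_j$ from FPL\;
  If block $j$ is fresh, draw $y_j\sim d^j_{\pi_j}$. Otherwise let $y_j$ be the endpoint of the ghost's last path\;
  \eIf{$x_j=y_j$}{
    Follow $\pi_j$ for $m$ steps. The ghost's path is a copy of the agent's path\;
  }{
    Simulate $m$ steps of $\pi_j$ from $y_j$. This is the ghost's path\;
    Run Aim$(y)$, where $y$ is the endpoint of that path\;
  }
  Give $c_j$ to FPL\;
}
\caption{Chasing a ghost}
\label{alg:ghost}
\end{algorithm}

The simulation uses only the known transitions. It takes no steps in the environment and needs no future losses.

\subsection{Analysis}

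\begin{lemma}\label{lem:ghost}
The expected loss of Algorithm~\ref{alg:ghost} is at most $\cost_{C}$, where $C=2m^2$.
\end{lemma}
\begin{proof}
The policies $\pi_1,\pi_2,\dots$ are determined by the losses and by FPL's perturbations, which are independent of all other sources of randomness. We condition on the perturbations, so that every $\pi_j$ and $f_j$ is fixed.

\emph{The ghost pays what FPL pays.} In either branch, given the past and $y_j$, the ghost's path is distributed as $m$ steps of $\pi_j$ from $y_j$. By induction, $y_j\sim d^j_{\pi_j}$ for every $j$. Hence the expected loss along the ghost's path in block $j$ is $c_j(\pi_j)$.

\emph{The agent is seldom elsewhere.} Let $u_j=\Pr[x_j\ne y_j]$ and $u_0=0$. If block $j$ is not fresh, then $x_j\ne y_j$ requires that $x_{j-1}\ne y_{j-1}$ and that Aim missed. Lemma~\ref{lem:aim} gives
$$u_j\le\Big(1-\frac1{2m}\Big)u_{j-1}+f_j ,$$
and summing over $j$ gives $\sum_ju_j\le2m\sum_jf_j$.

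In block $j$ the agent's loss equals the ghost's if $x_j=y_j$, and exceeds it by at most $m$ otherwise. Its expected total is therefore at most $\sum_j\big(c_j(\pi_j)+mu_j\big)\le\sum_j\big(c_j(\pi_j)+2m^2f_j\big)$. Averaging over the perturbations finishes the proof.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
In a communicating MDP of diameter $D$ that satisfies Assumption~\ref{as:loop}, the regret of Algorithm~\ref{alg:ghost} is at most
$$O\Big(D\sqrt{T\log|\Pi|}\Big)\qquad\text{and at most}\qquad O\Big(D\sqrt{L^*\log|\Pi|}+D^2\log|\Pi|\Big).$$
For the class of all stationary deterministic policies, $\log|\Pi|=|S|\log|A|$.
\end{theorem}
\begin{proof}
Treat each policy as a word with one letter, so that $k=1$, $q=|\Pi|$ and $c^*=L^*$. Lemma~\ref{lem:ghost} and Corollary~\ref{cor:fpl} bound the regret by $36\sqrt{K(L^*+K)}$, where $K=2m^2(1+\ln|\Pi|)\le50D^2(1+\ln|\Pi|)$.
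\end{proof}

\begin{remark}
Conditionally on a meeting, the common state is biased towards targets that are easy to hit. This is the bias that Switch\_Policy removes by rejection. It does no harm here, because we only use the unconditional distribution of the ghost.
\end{remark}

\subsection{Oracle-efficient algorithm}

Let $\Pi$ be the class of all stationary deterministic policies. As in \citet{CT}, the oracle takes a sequence of loss functions and returns a policy in $\Pi$ of least expected total loss from the start distribution $d_1$.

\begin{theorem}\label{thm:oracle}
In the setting of Theorem~\ref{thm:main}, suppose that $d_1(s)>0$ for all $s$. Given the oracle, there is a polynomial time algorithm with regret
$$O\Big(D|S|\sqrt{L^*\log|A|}+D^2|S|^2\log|A|\Big).$$
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:ghost}, treating $\pi$ as the word $(\pi(s))_{s\in S}$, so that $k=|S|$ and $q=|A|$. The bound again follows from Lemma~\ref{lem:ghost} and Corollary~\ref{cor:fpl}.

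To find the leader, keep the past losses of the current epoch, set all other losses to zero, and subtract $Z_{s,a}/d_1(s)$ from the loss of $(s,a)$ at time $1$. This lowers the expected loss of $\pi$ by exactly $\sum_sZ_{s,\pi(s)}$, so the oracle returns the leader. A common increasing affine map brings the losses back into $[0,1]$ without changing the minimizer. A second call, on all past losses and without perturbation, determines the epoch. Fastest policies are computed by the standard linear program for stochastic shortest paths. The rest is simulation, and we may assume $m\le T$, since otherwise the bound is trivial.
\end{proof}

\begin{remark}
The bound does not depend on $\alpha=\min_sd_1(s)$. So if the oracle accepts the start distribution as an input, exploring starts can be dropped. Define $c_j$ and $d_\pi^j$ from the mixture of $d_1$ with the uniform distribution, the latter having weight $1/T$. Each $L^\pi$ changes by at most $1$, and the proof of Lemma~\ref{lem:ghost} does not use the distribution of $x_1$.
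\end{remark}

\begin{remark}
The first-order bounds of \citet{CT} are those of Table~\ref{tab:rates} with $L^*$ in place of $T$. They are written without an additive term, although one is unavoidable when $L^*=0$. Up to constants, their FPL estimates take that form when $L^*$ is at least $\log|\Pi|$, $|S|^2\log(|S||A|)$ and $|S|\log(|S||A|)/\alpha$ in the three rows respectively. In these ranges Theorems~\ref{thm:main}, \ref{thm:det} and~\ref{thm:oracle}, additive terms included, imply their bounds. For the last row, use $|S|^2\le|S|/\alpha$.
\end{remark}

\section{Conclusion}

The $O(\sqrt T)$ regret bound for communicating MDPs rests on three facts. FPL rarely changes its policy. A random wait hits any target on time with probability $\Omega(1/D)$. An agent that keeps aiming at a simulated trajectory is seldom away from it.

We leave some questions open. Is $D\sqrt{T|S|\log|A|}$ the optimal rate under Assumption~\ref{as:loop}? Can an oracle-efficient algorithm avoid the extra factor $\sqrt{|S|}$ in Theorem~\ref{thm:oracle}? Finally, as \citet{CT} ask, is there an efficient algorithm for stochastic transitions that needs no oracle?

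\end{document}
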